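# On the Convergence Rate of Missing Mass Estimators under Reinforcement

Claude

*Autonomous unpublished manuscript*

**Abstract**

The missing mass of a sample is the probability that the next word drawn is new. For $m$ independent draws, the Good-Turing estimator finds it to within $O(m^{-1/2})$. We ask what happens when using a word makes it more likely to be used again. Words are drawn in proportion to their weights, and the weight of each word is its own unknown nondecreasing function of the number of times it has occurred. No estimator based on word counts alone converges uniformly over such sources. Nevertheless, the missing mass can be estimated with confidence $1-\delta$ to within $O\big((\ln(4/\delta)/(\delta\sqrt m))^{1/3}\big)$. For large $m$ and all $\delta$ below a constant, this bound, capped at one, is optimal up to a constant factor. If each weight divided by its count is nonincreasing, the optimal expected error improves from order $m^{-1/6}$ to order $(\ln m/m)^{1/3}$. The same results hold, for each fixed $k$, for the mass of the words occurring $k$ times.

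## 1 INTRODUCTION

The Good-Turing estimators [5] estimate the total probability of the words occurring $k$ times in a sample. The case $k=0$ is the missing mass. McAllester and Schapire [10] gave confidence intervals for these quantities that hold for every distribution, provided the words are drawn independently. Later work sharpened the tail bounds for the missing mass [9] and showed that its rate $m^{-1/2}$ is optimal [16].

McAllester and Schapire also tell how the estimators arose. Enigma operators picked keys from a book, and they tended to return to the same entries, for instance where the binding had a crease. Independent sampling describes a book whose creases were all there from the start. But creases come from use. Can the missing mass still be estimated if every draw may deepen a crease by an unknown amount?

We give each word a weight that is an arbitrary nondecreasing function of its own count. This is a generalized Pólya urn, whose long-run behavior has been studied extensively [3, 6]. Estimation may seem hopeless, since a weight can stay constant for a million uses and then jump. We show that no choice of weights can time such jumps accurately: the $m$th draw moves the distribution of the next word by at most $\pi/\sqrt m$ in expected total variation. This leads to estimators with error of order $m^{-1/6}$, and we prove a lower bound that matches in both the sample size and the confidence parameter. We then find the optimal rate for a class of weights that includes all concave ones.

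Good-Turing estimation has been extended to stationary Markov chains, with bounds that depend on a mixing or coalescence time [14, 17]. Our sources need not be stationary and need not forget their past. Dependence on earlier draws also appears as behavioral response in capture-recapture studies [13] and as adaptive bias in software testing [2]. To our knowledge, no guarantee for arbitrary reinforcement was known.

The closest work in method is on learning under drift [1, 8]. There one assumes that the distribution moves by at most $\eta$ per step, and a window of recent draws gives error of order $\eta^{1/3}$. We use the same window argument. Our contributions are the drift bounds, which are derived from reinforcement alone, and the matching lower bounds.

## 2 REINFORCED SOURCES

Let $V$ be a countable vocabulary of at least two words. A *reinforced source* assigns to each word $w$ a nondecreasing function $f_w:\{0,1,\ldots\}\to(0,\infty)$, with $\sum_w f_w(0)<\infty$. For a vector of counts $c$ with finite sum $|c|$, let
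$$W(c)=\sum_w f_w(c_w),\qquad P_w(c)=\frac{f_w(c_w)}{W(c)}.$$
Let $C^t$ be the vector of counts of the first $t$ words $X_1,\ldots,X_t$. Given these words, $X_{t+1}$ equals $w$ with probability $P^t_w=P_w(C^t)$. Constant weights give independent sampling.

The sample is $S=(X_1,\ldots,X_m)$. As in [10], $\forall^\delta S\ \Phi$ means that $\Phi$ holds with probability at least $1-\delta$. We write $\mathrm E_t$ for expectation given the first $t$ words, and $e_w$ for the unit vector of $w$.

Let $S^t_k=\{w:C^t_w=k\}$, and define
$$M^t_k=\sum_{w\in S^t_k}P^t_w .$$
We wish to estimate $M_k=M^m_k$, the probability that the next word is one that has occurred exactly $k$ times.

The $t$th draw can raise the probability of no word other than $X_t$. So the total variation distance between $P^{t-1}$ and $P^t$ is
$$\Delta_t=P^t_{X_t}-P^{t-1}_{X_t}.$$

**Theorem 1** *For every reinforced source and every $m\ge1$,*
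$$\mathrm E[\Delta_m]\le\frac{\pi}{\sqrt m}.$$

The bound involves neither the vocabulary nor the size or smoothness of the weights. Section 4 shows that its order is optimal.

The proof follows the plan of the classical bound on the total influence of a monotone Boolean function [12]. We bound the probability of crossing a boundary by a covariance and then apply Cauchy-Schwarz. The next lemma takes the place of independence. It is an algebraic counterpart of Rubin's construction of the urn from independent birth processes [3].

**Lemma 2** *Let $\phi$ be a bounded function of the counts. For $|c|\le m$, let $u(c)=\mathrm E[\phi(C^m)\mid C^{|c|}=c]$. For $|c|<m$, let*
$$D_w(c)=f_w(c_w)\,\big(u(c+e_w)-u(c)\big).$$
*Then $D_w(C^0),\ldots,D_w(C^{m-1})$ is a martingale for every $w$.*

**Proof:** The Markov property gives $\sum_vD_v(c)=0$ for $|c|<m$. For $|c|\le m-2$ and any words $v,w$, we have
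$$f_v(c_v)\big(D_w(c+e_v)-D_w(c)\big)=f_w(c_w)\big(D_v(c+e_w)-D_v(c)\big).$$
This is trivial if $v=w$. Otherwise both sides equal
$$f_v(c_v)f_w(c_w)\big(u(c+e_v+e_w)-u(c+e_v)-u(c+e_w)+u(c)\big).$$
Now sum over $v$; the sums converge absolutely. The right side sums to zero. The left side sums to $W(c)$ times the expected one-step change of $D_w$. ∎

Say that a set $A$ of count vectors *favors* $w$ if its indicator is nondecreasing in $c_w$ and nonincreasing in every other count. Since weights are nondecreasing, the sets $\{P_w\ge x\}$ and $\{P_w\ge x,\ c_w\ge j\}$ favor $w$. Given a set $A$ favoring $w$, write
$$I_w=\mathbf 1\{C^m\in A\},\qquad J_w=\mathbf 1\{C^{m-1}\notin A,\ C^m\in A\}.$$
Then $J_w\le I_w$, and $J_w=1$ implies $X_m=w$. Also let $\xi^{t+1}_w=\mathbf 1\{X_{t+1}=w\}-P^t_w$.

**Lemma 3** *If $A$ favors $w$, then for $0\le t<m$,*
$$\mathrm E_t\big[\max\{1-P^t_w,\ 1-P^{m-1}_w\}\,J_w\big]\le \mathrm E_t\big[\xi^{t+1}_wI_w\big].$$

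**Proof:** Take $\phi=\mathbf 1_A$ in Lemma 2, and let $U(c)=W(c)-f_w(c_w)$. For $|c|=m-1$,
$$u(c+e_w)-u(c)=\sum_{v\ne w}P_v(c)\big(\phi(c+e_w)-\phi(c+e_v)\big)\ge\big(1-P_w(c)\big)\big(\phi(c+e_w)-\phi(c)\big).$$
Given $C^{m-1}=c$, the mean of $J_w$ is $P_w(c)(\phi(c+e_w)-\phi(c))$. Since $f_w(c_w)(1-P_w(c))=U(c)P_w(c)$, we get
$$D_w(C^{m-1})\ge U(C^{m-1})\,\mathrm E_{m-1}[J_w].$$
Lemma 2 then gives
$$\mathrm E_t\left[\frac{U(C^{m-1})}{W(C^t)}J_w\right]\le\frac{D_w(C^t)}{W(C^t)}=P^t_w\big(u(C^t+e_w)-u(C^t)\big)=\mathrm E_t[\xi^{t+1}_wI_w].$$
Both $U$ and $W$ are nondecreasing along the sample. So the ratio on the left is at least $U(C^t)/W(C^t)=1-P^t_w$, and also at least $U(C^{m-1})/W(C^{m-1})=1-P_w^{m-1}$. ∎

**Proof of Theorem 1:** Fix $0<x<1$, and for each $w$ take $A=\{P_w\ge x\}$. Then $\sum_wI_w\le1/x$, and $\sum_wJ_w$ is the indicator of the event $P^{m-1}_{X_m}<x\le P^m_{X_m}$. Let $p(x)$ be the probability of this event, and let
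$$\nu_{w,t}=\mathrm E_t\big[(\mathrm E_{t+1}[I_w]-\mathrm E_t[I_w])^2\big].$$
When $J_w=1$, the maximum in Lemma 3 is at least $\sqrt{(1-P^t_w)(1-x)}$. By Cauchy-Schwarz, the right side of Lemma 3 is at most $\sqrt{P^t_w(1-P^t_w)\nu_{w,t}}$. Cancelling $\sqrt{1-P^t_w}$ and summing over $w$ gives
$$\sqrt{1-x}\ \mathrm E_t\Big[\sum_wJ_w\Big]\le\sum_w\sqrt{P^t_w\,\nu_{w,t}}\le\Big(\sum_w\nu_{w,t}\Big)^{1/2}.$$
Take expectations, square, apply Jensen's inequality, and sum over $0\le t<m$. Since $\sum_t\mathrm E[\nu_{w,t}]=\mathrm{Var}(I_w)\le \mathrm E[I_w]$, we obtain $m(1-x)p(x)^2\le1/x$. Therefore
$$\mathrm E[\Delta_m]=\int_0^1p(x)\,dx\le\int_0^1\frac{dx}{\sqrt{mx(1-x)}}=\frac\pi{\sqrt m}.\qquad∎$$

## 3 CONVERGENCE OF THE WINDOW ESTIMATORS

For a window length $h\le m$, define
$$R_k=\frac1h\sum_{t=m-h+1}^m\mathbf 1\{X_t\in S^{t-1}_k\}.$$
Thus $R_0$ is the fraction of the last $h$ words that were new when drawn. Taking $h=1$ and averaging over all orderings of the sample gives the usual Good-Turing estimate $(k+1)|S^m_{k+1}|/m$.

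**Theorem 4** *Let $0\le k\le m/2$ and $0<\delta\le1$, and let $h=\big\lceil\frac12(\delta^2m\ln(4/\delta)/400)^{1/3}\big\rceil$. For every reinforced source,*
$$\forall^\delta S\quad |R_k-M_k|\le9\left(\frac{\ln(4/\delta)}{\delta\sqrt m}\right)^{1/3}.$$

For fixed $\delta$, the window has length of order $m^{1/3}$ and the error is of order $m^{-1/6}$.

The quantity $M^t_k$ moves for two reasons: the probabilities change, and words enter or leave $S^t_k$. Let $F_t(j)=P^t_{X_t}\mathbf 1\{C^t_{X_t}=j\}$, so that $F_t(0)=0$. The sets $S^{t-1}_k$ and $S^t_k$ can differ only in $X_t$, and only when its new count is $k$ or $k+1$. Hence
$$|M^t_k-M^{t-1}_k|\le\Delta_t+F_t(k)+F_t(k+1).\tag{1}$$
Theorem 1 controls the first term. For the others we sum Lemma 3 over time.

**Lemma 5** *Let $A$ favor $w$, let $\sigma\le m$ be a stopping time, and let $Z_w=\sum_{t<\sigma}\xi^{t+1}_w$. Then*
$$\mathrm E[(\sigma-C^\sigma_w)J_w]\le \mathrm E[Z_w(I_w-J_w)].$$

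**Proof:** Multiply Lemma 3 by $\mathbf 1\{t<\sigma\}$, take expectations, and sum over $t$. This gives
$$\mathrm E\Big[J_w\sum_{t<\sigma}(1-P^t_w)\Big]\le \mathrm E[Z_wI_w].$$
The inner sum equals $\sigma-C^\sigma_w+Z_w$. ∎

**Lemma 6** *For $1\le j<m$, we have $\mathrm E[F_m(j)]\le2\sqrt m/(m-j)$.*

**Proof:** Fix $0<x<1$. Apply Lemma 5 to each $w$, with $\sigma=m$ and $A=\{P_w\ge x,\ c_w\ge j\}$. If $F_m(j)\ge x$, then $J_w=1$ and $C^m_w=j$ for $w=X_m$. So
$$(m-j)\Pr[F_m(j)\ge x]\le\sum_w\mathrm E[|Z_w|I_w]\le\Big(\sum_w\mathrm E[Z_w^2]\Big)^{1/2}\Big(\sum_w\mathrm E[I_w]\Big)^{1/2}\le\sqrt{\frac mx}.$$
Here we used $\sum_w\mathrm E[Z_w^2]=\sum_{t<m}\mathrm E\sum_wP^t_w(1-P^t_w)\le m$. Integrating over $x$ proves the lemma. ∎

The remaining step is the usual tradeoff between noise and drift.

**Lemma 7** *Suppose that $\eta\ge1/m$ and that $\mathrm E|M^t_k-M^{t-1}_k|\le\eta$ for $3m/4+1\le t\le m$. For $0<\delta\le1$, let*
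$$\epsilon=\left(\frac{\eta\ln(4/\delta)}\delta\right)^{1/3},\qquad h=\left\lceil\frac{\ln(4/\delta)}{2\epsilon^2}\right\rceil.$$
*Then $\forall^\delta S\ |R_k-M_k|\le3\epsilon$. Also $\mathrm E|R_k-M_k|\le3\epsilon$.*

**Proof:** Since $\delta^2\ln(4/\delta)\le\ln4$, we have $h\le\lceil0.56\,m^{2/3}\rceil\le m$. We may assume $\epsilon<1/3$. This forces $m>27$, and hence $h\le m/4$.

Let $\bar M$ be the average of $M^{t-1}_k$ over $m-h<t\le m$. Then $R_k-\bar M$ is an average of $h$ martingale differences, each conditionally a centered Bernoulli variable. By the Hoeffding-Azuma inequality [11],
$$\Pr[|R_k-\bar M|>\epsilon]\le2e^{-2h\epsilon^2}\le\delta/2.$$
Next, $|\bar M-M_k|$ is at most the sum of $|M^t_k-M^{t-1}_k|$ over the window, so its mean is at most $h\eta$. By Markov's inequality, with probability at least $1-\delta/2$ it is at most
$$\frac{2h\eta}{\delta}\le\epsilon+\frac{2\epsilon^3}{\ln4}\le2\epsilon.$$
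The union bound proves the first claim. For the second, $\mathrm E|R_k-M_k|\le1/(2\sqrt h)+h\eta\le2\epsilon$. ∎

**Proof of Theorem 4:** For $3m/4+1\le t\le m$, we have $t-k-1\ge m/4$. By Eq. (1), Theorem 1 and Lemma 6,
$$\mathrm E|M^t_k-M^{t-1}_k|\le\frac{\pi\sqrt{4/3}+16}{\sqrt m}\le\frac{20}{\sqrt m}.$$
Apply Lemma 7 with $\eta=20/\sqrt m$, noting that $3\cdot20^{1/3}<9$. ∎

The same window estimates the probabilities of individual words. Let $\hat P_w$ be the relative frequency of $w$ in the window. Pinelis [15, Theorem 3.5] showed that a sum of $h$ martingale differences in a Hilbert space, each of squared norm at most 2, has norm exceeding $r$ with probability at most $2e^{-r^2/(4h)}$. Use this in the proof of Lemma 7 for the vectors $(\xi^t_w)_{w\in V}$, with Theorem 1 bounding the drift. With $\eta=20/\sqrt m$, we get $\forall^\delta S\ \sup_w|\hat P_w-P^m_w|\le5\epsilon$. This covers $M_k$ for $k>m/2$, since $S^m_k$ then has at most one element.

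The window depends on $\delta$. Intersecting confidence intervals, as in [4], removes this dependence.

**Corollary 8** *For $k\le m/2$, there is an estimator of $M_k$ with mean squared error $O(m^{-1/3})$, uniformly over $k$ and all reinforced sources.*

**Proof:** For $j\ge1$, let $\epsilon_j$ be the bound of Theorem 4 at $\delta=2^{-j}$. Let $K_j$ be the corresponding closed confidence interval, intersected with $[0,1]$. For large $j$ it is all of $[0,1]$. Output the midpoint of $\bigcap_{i\ge j}K_i$, for the least $j$ that makes this set nonempty.

Let $j^*$ be the least $j$ for which the intersection contains $M_k$. The error is at most $2\epsilon_{j^*}$, and $\Pr[j^*=j]\le2^{1-j}$. So the mean squared error is at most $\sum_j2^{3-j}\epsilon_j^2=O(m^{-1/3})$. ∎

## 4 A MATCHING LOWER BOUND

Theorem 4 is weaker than the bounds for independent samples in its dependence on both $m$ and $\delta$. Both losses are unavoidable.

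**Theorem 9** *There is an absolute constant $\delta_0>0$, and for each $k\ge0$ there are constants $\alpha_k>0$ and $m_k$, such that the following holds. For $m\ge m_k$, $0<\delta\le\delta_0$ and any estimator $\hat M$, some reinforced source has*
$$\Pr\left[|\hat M-M_k|\ge\alpha_k\min\left\{1,\Big(\frac{\ln(4/\delta)}{\delta\sqrt m}\Big)^{1/3}\right\}\right]>\delta.$$
*This is so even if the initial weights are known and only one weight ever changes, by a total factor of at most two.*

In particular, for fixed $k$, the optimal worst-case expected error is of order $m^{-1/6}$, and Corollary 8 is tight.

The idea is that the final count of a frequent word is predictable to within about $\sqrt m$. We hide several small increases of its weight in that range. An increase just before the end of the sample changes $M_k$ but leaves too little evidence to be detected.

Throughout this section, $k$ is fixed and $m$ is large. A *test source* has one word $a$ and $m$ *background* words of constant weight $1/m$. When $a$ has count $i$, the next word is a background word with probability $q_i=1/(1+f_a(i))$. Given the positions of $a$, the other words are independent and uniform, whichever test source is used.

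Let $\rho$ be the fraction of the background words that occur exactly $k$ times. Then
$$M_k=q_{C^m_a}\,\rho\qquad\text{whenever } C^m_a>k.\tag{2}$$

**Lemma 10** *Let $\beta=4^{-k}/(6\,k!)$. Given any positions of $a$ that leave at least $m/4$ background draws, $\Pr[\rho<\beta]\le e^{-\beta^2m/2}\le1/2$.*

**Proof:** With $n\in[m/4,m]$ background draws, the mean of $\rho$ is $\binom nkm^{-k}(1-1/m)^{n-k}$. This is at least $2\beta$ for large $m$. Changing one draw changes $\rho$ by at most $2/m$. So McDiarmid's inequality [11] bounds the probability by $\exp(-2\beta^2/(n(2/m)^2))$. ∎

Let $n_0=\lceil m/2\rceil$ and $s=\lfloor\sqrt m\rfloor$. Let $\tau_j$ be the time of the $j$th occurrence of $a$, with the source continued past time $m$ if necessary.

**Lemma 11** *There is an absolute constant $\kappa\in(0,1)$ such that, for every test source with $q_i=1/2$ for all $i\le n_0$,*
$$\Pr[\tau_j=t]\ge\kappa/s\qquad\text{for } n_0<j\le n_0+s \text{ and } m-s<t\le m.$$

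**Proof:** The difference $\tau_j-\tau_{n_0}$ is independent of $\tau_{n_0}$ and has mean at most $2s$. So it is at most $4s$ with probability at least $1/2$. For $m-5s\le r\le m$, Stirling's formula shows that $\Pr[\tau_{n_0}=r]=\binom{r-1}{n_0-1}2^{-r}$ is at least an absolute constant times $1/s$. ∎

**Proof of Theorem 9:** Suppose the positive integers $B,L,\ell$ satisfy
$$3BL\le s,\qquad L/\ell\ge2e^{\ell/(8B^2)}.\tag{3}$$
Divide $n_0+1,\ldots,n_0+3BL$ into $B$ consecutive blocks of length $3L$. Choose a point $j_b$ uniformly and independently in each block $b$. With $\gamma=1/(6B)$, set
$$q_i=\tfrac12-\gamma\,|\{b:j_b\le i\}|.$$
This is a test source with $1\le f_a\le2$. Say that the estimator *errs* if $|\hat M-M_k|\ge\beta\gamma/2$.

Fix a block $b$ and the points in all other blocks. Let $\Pr_j$ be the law of the sample when $j_b=j$, and let $Q$ be this law when $j$ is the last point of the block. For $j$ in the first third of the block, let $\mathcal S_j$ be the set of samples satisfying
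$$m-\ell<\tau_j\le m,\qquad {\Pr}_j(S)\le(L/\ell)\,Q(S),\qquad\rho\ge\beta.$$
Since $\ell\le L$, the first condition puts $C^m_a$ in $[j,j+\ell)$, within the first two thirds of the block.

We first show that
$${\Pr}_j(\mathcal S_j)\ge\frac{\kappa\ell}{4s}.\tag{4}$$
The first condition has probability at least $\kappa\ell/s$ by Lemma 11. The laws $\Pr_j$ and $Q$ agree through time $\tau_j$, after which fewer than $\ell$ draws remain. In each of these, a background word has probability $q=1/2-(b-1)\gamma$ under $Q$ and $q-\gamma$ under $\Pr_j$. So each multiplies the likelihood ratio ${\Pr}_j(S)/Q(S)$ by a factor whose conditional mean under $\Pr_j$ is
$$1+\frac{\gamma^2}{q(1-q)}\le1+\frac1{8B^2}.$$
By Eq. (3) and Markov's inequality, the second condition has probability at least $1/2$ given the first. These two conditions depend only on the positions of $a$, so Lemma 10 completes the proof of Eq. (4).

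Now take a sample $S$ that lies in some $\mathcal S_j$. It lies in at most $\ell$ of these sets, and therefore
$$\sum_{j:\,S\in\mathcal S_j}{\Pr}_j(S)\le L\,Q(S).$$
All $L$ choices of $j_b$ in the last third of the block give $S$ the probability $Q(S)$ and a common value of $M_k$. By Eq. (2), all choices $j$ with $S\in\mathcal S_j$ give a second common value, which is smaller by $\gamma\rho\ge\gamma\beta$. So the estimator errs on $S$ for every choice in at least one of these two groups. In either case,
$$\sum_{j\in\text{block }b}{\Pr}_j(S)\,\mathbf 1\{\hat M\text{ errs on }S\text{ when }j_b=j\}\ \ge\sum_{j:\,S\in\mathcal S_j}{\Pr}_j(S).$$
Sum over $S$, divide by $3L$, and apply Eq. (4). With the points chosen at random, the probability that the estimator errs and $C^m_a$ lies in block $b$ is at least $\kappa\ell/(12s)$. The blocks are disjoint, so some fixed choice of the points gives
$$\Pr\left[|\hat M-M_k|\ge\frac\beta{12B}\right]\ge\frac{\kappa B\ell}{12s}.\tag{5}$$

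It remains to choose the parameters. Let $\delta_0=\kappa/1560$, let $\theta=13\delta/\kappa\le1/120$, and let $\lambda=\ln(1/\theta)>1$. Take
$$B=\big\lceil(\theta s/\lambda)^{1/3}\big\rceil,\qquad\ell=\lceil\theta s/B\rceil,\qquad L=\lfloor s/(3B)\rfloor.$$
If $\theta s\le1$, then $B=\ell=1$, and Eq. (3) holds once $s\ge9$. Otherwise we have $B\le2\theta s$, $B\ell\le3\theta s$, $\ell\le2B^2\lambda$ and $L\ge s/(6B)$. Hence
$$\frac L\ell\ge\frac1{18\theta}\ge2\theta^{-1/4}\ge2e^{\ell/(8B^2)},$$
and Eq. (3) holds again.

Since $B\ell\ge\theta s$, the right side of Eq. (5) exceeds $\delta$. Finally, $1/B\ge\frac12\min\{1,(\lambda/(\theta s))^{1/3}\}$ and $\ln(4/\delta)\le(1+\ln(52/\kappa))\lambda$. These give the stated size of the error. ∎

A simpler pair of test sources shows that the order of the sample cannot be discarded. In particular, the Good-Turing estimators do not converge uniformly, however they are smoothed.

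**Theorem 12** *Fix $k$ and let $m$ be large. For every estimator $\hat M$ that depends only on $C^m$, some reinforced source has $\Pr[|\hat M-M_k|\ge\beta/12]\ge\kappa/4$.*

**Proof:** Compare the source with $q_i=1/2$ for all $i$ to the source that instead has $q_i=1/3$ for $i>n_0$. By Lemma 11 with $t=m$, each value of $C^m_a$ in $(n_0,n_0+s]$ has probability at least $\kappa/s$ under both. Given this value, the background counts have the same law under both.

By Lemma 10, the two laws of $C^m$ therefore share mass at least $\kappa/2$ on vectors with $C^m_a>n_0$ and $\rho\ge\beta$. On these vectors the two values of $M_k$ differ by at least $\beta/6$. So the two error probabilities sum to at least $\kappa/2$. ∎

For the second source, $\Delta_m=1/6$ when $\tau_{n_0+1}=m$. Thus $\mathrm E[\Delta_m]\ge\kappa/(6\sqrt m)$, and Theorem 1 is tight up to a constant.

The direction of reinforcement is essential. Suppose weights may decrease. Let $f_a(i)=N$ for $i<m$, and let $f_a(m)$ be either $N$ or $1/N$. As $N\to\infty$, the sample is $(a,\ldots,a)$ with probability tending to one in both cases. Yet $M_0$ tends to 0 in the first case and to 1 in the second, so no estimator converges uniformly.

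## 5 A TIGHTER BOUND FOR AT MOST LINEAR WEIGHTS

The sources of Section 4 use creases that deepen abruptly after many uses. Call a reinforced source *at most linear* if $f_w(i)/i$ is nonincreasing in $i\ge1$ for every $w$. This places no limit on the effect of the first use. It includes all concave weights, such as weights that change only on first use and linear weights with a different slope for each word.

**Theorem 13** *(a) Let $m\ge2$, $k\ge0$ and $0<\delta\le1$. There is a window length, depending only on $m$, $k$ and $\delta$, such that for every at most linear source,*
$$\forall^\delta S\quad|R_k-M_k|\le10\left(\frac{(k+\ln m)\ln(4/\delta)}{\delta m}\right)^{1/3}.$$
*The same bound holds for $\mathrm E|R_k-M_k|$.*

*(b) For each $k$ there is a constant $\alpha'_k>0$ such that, for all large $m$ and any estimator $\hat M$, some reinforced source with concave weights has*
$$\Pr\left[|\hat M-M_k|\ge\alpha'_k\Big(\frac{\ln m}m\Big)^{1/3}\right]>\frac14.$$

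For fixed $k$, the optimal worst-case expected error is thus of order $(\ln m/m)^{1/3}$, including the logarithm. We do not claim that the dependence on $k$ or $\delta$ in part (a) is optimal.

To bound the drift, we treat separately the words that first occur in the first half of the sample and those that first occur in the second half. The next lemma handles the second group, and it holds for every reinforced source.

**Lemma 14** *Let $T$ be the time at which the word $X_m$ first occurs. Then $\mathrm E[T\Delta_m]\le1$. Also, $\mathrm E[F_m(j)]\le j/m$ for all $j\ge1$.*

**Proof:** In Lemma 5, let $\sigma$ be the smaller of $m$ and the time of the $j$th occurrence of $w$. Then $Z_w\le C^\sigma_w\le j$, so
$$\mathrm E[\sigma J_w]\le j\,\mathrm E[I_w].$$
Take $j=1$ and $A=\{P_w\ge x\}$. Summing over $w$ and integrating over $0<x<1$ gives $\mathrm E[T\Delta_m]\le \mathrm E\sum_wP^m_w=1$.

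Next take $A=\{P_w\ge x,\ c_w\ge j\}$. If $F_m(j)\ge x$, then $J_w=1$ and $\sigma=m$ for $w=X_m$. Summing and integrating gives $m\,\mathrm E[F_m(j)]\le j$. ∎

**Lemma 15** *For an at most linear source and $m\ge4$, we have $\mathrm E[\Delta_m]\le24\ln m/m$.*

**Proof:** By Lemma 14, the event $T>m/2$ contributes at most $2/m$ to $\mathrm E[\Delta_m]$.

Now condition on the first $t_0=\lfloor m/2\rfloor$ words, and let $w$ be one of them. For $t\ge t_0$, let
$$r^t_w=\frac{P^t_w}{C^t_w}=\frac{f_w(C^t_w)/C^t_w}{W(C^t)}.$$
This is nonincreasing in $t$. Since $f_w(i+1)-f_w(i)\le f_w(i)/i$, we have $\Delta_m\le r^{m-1}_w$ whenever $X_m=w$. Moreover,
$$\mathrm E_t\left[\frac1{C^{t+1}_w}\right]=\frac1{C^t_w}\left(1-\frac{P^t_w}{C^t_w+1}\right)\le\frac{1-r^t_w/2}{C^t_w}.$$
So $Y_t=\mathbf 1\{r^t_w\ge x\}/C^t_w$ satisfies $\mathrm E_t[Y_{t+1}]\le e^{-x/2}Y_t$. As $m-1-t_0\ge m/4$, the conditional probability that $r^{m-1}_w\ge x$ is at most $m\,\mathrm E_{t_0}[Y_{m-1}]\le me^{-xm/8}$.

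There are at most $m$ such words. By the union bound, the event $T\le m/2$ contributes at most
$$\int_0^\infty\min\{1,m^2e^{-xm/8}\}\,dx=\frac{16\ln m+8}m.$$
The lemma follows because $10\le8\ln m$. ∎

**Proof of Theorem 13:** For part (a), let $3m/4+1\le t\le m$, which implies $t\ge4$. By Eq. (1) and Lemmas 14 and 15,
$$\mathrm E|M^t_k-M^{t-1}_k|\le\frac{24\ln t+2k+1}t\le\frac{34(k+\ln m)}m.$$
Apply Lemma 7, noting that $3\cdot34^{1/3}<10$.

For part (b), let $g=\lceil m^{3/4}\rceil$ and $\ell=\lfloor(m/\ln m)^{2/3}\rfloor$, and define
$$\mu(n)=\sum_{i=g}^{n-1}\Big(1+\frac ni\Big).$$
Let $n$ be the largest integer with $\mu(n)\le m-2\ell$. Since $\mu(n)=n-g+n\ln(n/g)+O(n/g)$, we have $n\sim4m/\ln m$. Since $\mu(n+1)-\mu(n)=O(\ln m)$, we also have $\mu(n)=m-2\ell-O(\ln m)$.

Consider the two test sources with concave weights
$$f_a(i)=\frac{i+g}n\qquad\text{and}\qquad f_a(i)=\min\Big\{1,\frac{i+g}n\Big\}.$$
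They agree through the time $\tau=\tau_{n-g}$. This time is a sum of independent geometric variables. Its mean is $\mu(n)$, and its variance is
$$\sum_{i=g}^{n-1}\frac ni\Big(1+\frac ni\Big)\le m+\frac{n^2}{g-1}=o(\ell^2).$$
So $m-3\ell\le\tau\le m-\ell$ with probability $1-o(1)$.

After time $\tau$, the second source draws a background word with probability $1/2$. Once $a$ has occurred $d$ more times, the first source does so with probability $1/2-d/(4n+2d)$. Condition on any history through time $\tau$ with $\tau$ in the range above. Bounding each step by its chi-square divergence, the Kullback-Leibler divergence of the first continuation from the second is at most
$$3\ell\cdot4\Big(\frac{3\ell}{4n}\Big)^2=\frac{27}{64}+o(1).$$
By Pinsker's inequality, the two laws of $S$ are within total variation distance $0.46+o(1)$.

Under the second source, with probability $1-o(1)$, the final value of $d$ is at least $\ell/3$ and, by Lemma 10, $\rho\ge\beta$. On such samples, Eq. (2) shows that the two values of $M_k$ differ by at least $\beta\ell/(13n)$. The two laws share mass at least $0.54-o(1)$ on these samples. So under one of them, the error is at least $\beta\ell/(26n)$ with probability greater than $1/4$. Since $\ell/n\sim\frac14(\ln m/m)^{1/3}$, the theorem follows. ∎

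## References

[1] Rakesh D. Barve and Philip M. Long. On the complexity of learning from drifting distributions. *Information and Computation*, 138(2):170–193, 1997.

[2] Marcel Böhme, Danushka Liyanage, and Valentin Wüstholz. Estimating residual risk in greybox fuzzing. In *Proceedings of ESEC/FSE*, 2021.

[3] Burgess Davis. Reinforced random walk. *Probability Theory and Related Fields*, 84:203–229, 1990.

[4] Luc Devroye, Matthieu Lerasle, Gábor Lugosi, and Roberto I. Oliveira. Sub-Gaussian mean estimators. *Annals of Statistics*, 44(6):2695–2725, 2016.

[5] I. J. Good. The population frequencies of species and the estimation of population parameters. *Biometrika*, 40:237–264, 1953.

[6] Thomas Gottfried and Stefan Grosskinsky. Asymptotics of generalized Pólya urns with non-linear feedback. arXiv:2303.01210, 2023.

[7] Tze Leung Lai. Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Transactions on Information Theory*, 44(7):2917–2929, 1998. (The truncation of the likelihood ratio in the proof of Theorem 9 adapts the standard change-point argument found here.)

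[8] Alessio Mazzetto and Eli Upfal. Nonparametric density estimation under distribution drift. In *International Conference on Machine Learning*, 2023.

[9] David McAllester and Luis Ortiz. Concentration inequalities for the missing mass and for histogram rule error. *Journal of Machine Learning Research*, 4:895–911, 2003.

[10] David McAllester and Robert E. Schapire. On the convergence rate of Good-Turing estimators. In *Conference on Computational Learning Theory*, 2000.

[11] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics 1989*, pages 148–188. Cambridge University Press, 1989.

[12] Ryan O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] David L. Otis, Kenneth P. Burnham, Gary C. White, and David R. Anderson. Statistical inference from capture data on closed animal populations. *Wildlife Monographs*, 62, 1978.

[14] Ashwin Pananjady, Vidya Muthukumar, and Andrew Thangaraj. Just wing it: Near-optimal estimation of missing mass in a Markovian sequence. *Journal of Machine Learning Research*, 25, 2024.

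[15] Iosif Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4):1679–1706, 1994.

[16] Nikhilesh Rajaraman, Andrew Thangaraj, and Ananda Theertha Suresh. Minimax risk for missing mass estimation. In *IEEE International Symposium on Information Theory*, 2017.

[17] Maciej Skorski. Leave-window-out: Optimal variance and estimation rates for Markovian missing mass. arXiv:2612.00443, 2026.
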